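# Self-Organized Criticality through synchronization in a dissipative mean field oscillator model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globally coupled linear Integrate and Fire oscillators, relaxing one at a time and without absorption, are proved to become critical at any level of dissipation when their pulses are perturbed in two ways. One is a weak bounded noise, common to all receivers. The other is a frozen long-tailed disorder with a finite moment of order above two. Both may be arbitrarily small, and neither is tuned. The oscillators synchronize into bursts of vanishing duration. Within the bursts, the cumulative distribution of avalanche sizes is asymptotically that of the law $s^{-3/2}e^{-s/s_c}$, where $s_c$ diverges as the inverse square of the burst duration.

---

Oscillators that interact by pulses are known for two collective behaviors. The first is synchronization. Mirollo and Strogatz [1] proved it for leaky oscillators with global coupling, and Bottani [2] argued that it extends to linear ones. The second is Self-Organized Criticality (SOC) [3], in which a slow drive produces avalanches of all sizes without the tuning of a parameter. It was reported in the stick-slip models of Feder and Feder (FF) [4] and of Olami, Feder and Christensen (OFC) [5]. These are lattices of relaxation oscillators with no conservation law.

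Bottani proposed that the second behavior comes from the first. In this view SOC arises when a system that would synchronize is disturbed, for instance by noise on the increments or by one inhomogeneity. The evidence was numerical and heuristic [2,6,7], and later analytical work went mostly against dissipative criticality. The random neighbor OFC model is subcritical at every nonzero dissipation [8]. The solvable model of [9] becomes critical through a second loading mechanism, whose rate must diverge with the system size. The review [10] concludes that non-conserving models need such a tuning, and finds the synchronization mechanism too fragile to replace it. Proofs of SOC exist for other mechanisms, such as bulk conservation in activated random walk [11] or a vanishing lightning rate in mean field forest fires [12].

This letter proves the scenario of [2] in a version of its mean field model, and computes the finite-size scaling function. I know of no earlier proof of a critical avalanche law for uniformly driven dissipative relaxation oscillators.

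The mechanism is the following. An oscillator does not receive its own pulse, so the strongest is also the slowest. The others pile up behind it, like particles behind the slowest one in a disordered exclusion process [13]. In the pile, consecutive states differ by about one pulse. A relaxation therefore triggers on average one other, whatever the dissipation, and noise turns this marginal chain into a critical random walk. The proof uses the recursion of queues in series [14]. Lemma 1 adapts Martin's estimate for last passage percolation near an axis [15] to unbounded disorder, and Lemma 2 uses the path crossing comparison found in [16].

***The mean field model.*** The states $E_i$ of $N$ oscillators increase at unit speed. Their initial values in $[0,1)$ are arbitrary, but independent of the random variables below. As long as some state is at least $1$, the highest one relaxes, ties being broken by label:

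$$
E_i\ge1\ \Rightarrow\ \begin{cases}E_i\to0,\\ E_j\to E_j+\dfrac{\alpha}{N}\,(b_i+\xi),& j\ne i.\end{cases}\tag{1}
$$

Relaxations take no time. An avalanche is the set of relaxations occurring at one instant, and its size is their number. The strength $b_i$ is frozen, while $\xi$ is drawn independently at each relaxation. For $b_i=1$ and $\xi=0$ this is Eq. (1) of [2] without the supplementary absorption rule: as in the FF model, a relaxed oscillator receives the later pulses of its avalanche.

We assume

$$
\mathbb E\xi=0,\qquad \mathbb E\xi^2=\sigma^2,\qquad|\xi|\le\eta,\qquad0<\alpha(1+\eta)<1.\tag{2}
$$

Let $\mu$ be a probability law on $(\eta,\infty)$ with mean $1$ and a finite moment of some order $p>2$. In particular $\eta<1$. Write $M=\max_ib_i$. We consider two kinds of inhomogeneity.

**(A)** *Frozen disorder.* The $b_i$ are independent with law $\mu$, which is unbounded and long-tailed: $\mu(x+1,\infty)/\mu(x,\infty)\to1$ as $x\to\infty$.

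**(B)** *One defect.* One oscillator has a prescribed strength $M$, with $M\to\infty$ and $M^2/N\to0$. The other strengths are independent, with law $\mu$ conditioned on $b\le M-3$. They may all be equal to $1$.

A relaxation removes at least $1$ and redistributes on average about $\alpha$, so the model is dissipative. Every $\alpha\in(0,1)$ is allowed if the noise is weak. In case (A) the laws do not depend on $N$. One may take $b=1+c(Z-1)$, with $Z$ lognormal of mean one and $c>0$ as small as desired.

The oscillators relax in a fixed cyclic order. Call a *burst* a series of $N$ consecutive relaxations that begins with the strongest oscillator.

**Theorem.** *Assume (2), $\sigma>0$, and (A) or (B). With probability tending to one over the strengths, every burst begins with a new avalanche after a finite transient, and the following time averages exist for almost every noise: the period $T$ of the bursts, their duration $D$, and the number $\nu(s)$ per burst of avalanches of size at least $s$. As $N\to\infty$, in probability over the strengths:*

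*(i) $T\to1-\alpha$ and $D=(1+o(1))\,\alpha\sigma^2/M\to0$.*

*(ii) For any sequence $s_N\to\infty$ and any fixed $R$, uniformly in $s_N\le s\le RM^2$,*

$$
\nu(s)=(1+o(1))\,\frac{\sigma N}{2\sqrt\pi\,M}\int_s^\infty r^{-3/2}e^{-r/s_c}\,dr,\qquad s_c=\frac{4M^2}{\sigma^2}.\tag{3}
$$

*(iii) Both $\nu(1)M/N$ and its inverse are bounded in probability.*

Part (i) is synchronization: all the oscillators fire within a vanishing fraction of the period. By (ii) and (iii), the proportion of avalanches of size at least $s$ decays as $s^{-1/2}$ throughout $1\ll s\ll s_c$, with an amplitude of order one. This is criticality with size exponent $3/2$. For a Pareto tail of index $a>2$, the cutoff is of order $N^{2/a}$. The two behaviors are tied together by

$$
s_c\sim(2\alpha\sigma/D)^2,
$$

a relation in which the disorder no longer appears.

***The stationary regime.*** From now on $\mathbb P$ and $\mathbb E$ refer to the noise, the strengths being frozen. Put $\varepsilon=\alpha/N$. Pulses are positive and equal for all receivers, so they preserve the order of the receivers, and the relaxed oscillator becomes the lowest. This gives the cyclic order. Label the oscillators $j=0,\dots,N-1$ along it, with $b_0=M$. Suppose that

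$$
b_j\le M-3\quad(j\ge1),\qquad \varepsilon\sum_{j\ge0}(b_j+\eta)<1.\tag{4}
$$

The second condition prevents an oscillator from relaxing twice in one avalanche.

Let $\varepsilon w(j,t)$, with $w(j,t)=b_j+\xi(j,t)$, be the pulse of $j$ in burst $t$. Let $X$ be the elapsed time plus the sum of all emitted pulses, and $X(j,t)$ its value just after this pulse. Until $j$ relaxes again, its state is $X-X(j,t)$. Hence $G(j,t)=[X(j,t)-t]/\varepsilon$ satisfies

$$
G(j,t)=\max\{G(j-1,t),\,G(j,t-1)\}+w(j,t),\tag{5}
$$

where $G(-1,t)$ stands for $G(N-1,t-1)-1/\varepsilon$. A new avalanche begins at $(j,t)$ exactly when the second term of the maximum exceeds the first. The pause before it is $\varepsilon$ times their difference.

Iterating (5) expresses $G(j,t)$ as a maximum over paths whose unit steps increase $j$ or $t$. We call the set of points with a given $j$ a column. Note that $G(0,t)-G(0,t-1)\ge M-\eta$. A path that leaves column $0$ in burst $t-k$ therefore contributes to $G(j,t)-G(0,t)$ at most

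$$
\sum_{i=1}^j(b_i+\eta)+k(M-3+\eta)-k(M-\eta)\le\sum_{i=1}^j(b_i+\eta)-k.
$$

Likewise, a path from the first burst that avoids column $0$ contributes at most a constant minus $t$. The path with $k=0$ contributes at least $\sum_{i=1}^j(b_i-\eta)$. For large $t$, then, only paths with $k\le2N$ matter, and $G(N-1,t)-G(0,t)<1/\varepsilon$. It follows that oscillator $0$ always begins a new avalanche, and that $G(0,t)-G(0,t-1)=w(0,t)$.

After a further transient, the pauses in a burst are fixed functions of the noise in the last $2N+2$ bursts. By the ergodic theorem, time averages are expectations in the following stationary system. Extend the noise to $t\in\mathbb Z$, let $G(0,\cdot)$ have increments $w(0,\cdot)$, and define $G$ by the case $i=0$ of

$$
G(j,t)=\max_{k\ge0}\Big\{G(i,t-k)+\max_\pi\sum_\pi w\Big\},\tag{6}
$$

where $\pi$ runs over the paths from $(i+1,t-k)$ to $(j,t)$. Then (6) holds for all $0\le i<j$. This definition needs only the first condition in (4).

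In this system set

$$
S_j=G(j,0)-G(j,-1),\qquad I_j=[G(j,-1)-G(j-1,0)]^+,\qquad W=\sum_{j\ge1}I_j .
$$

Thus $D=\varepsilon\,\mathbb EW$ and $T=1-\varepsilon\sum_{j\ge1}b_j$. Since $G(j,t)-G(0,t)$ is bounded and stationary in $t$, we have $\mathbb ES_j=M$. Let $\zeta_j=\xi(j,0)-\xi(j,-1)$, and let $I_j'\ge0$ be the analogue of $I_j$ one burst earlier. Equation (5) gives

$$
S_j=S_{j-1}+\zeta_j+I_j-I_j',\qquad S_j\ge w(j,0)>0,\tag{7}
$$

with $S_j=w(j,0)$ when $I_j>0$. The $\zeta_j$ are independent and centered, have variance $2\sigma^2$, and satisfy $|\zeta_j|<2$. Both $S_j$ and $I_j$ depend only on columns $0,\dots,j$.

Call $j$ a *start* if $I_j>0$, and count $N$ as a start as well. Summing $\min(\text{size},s)$ over the avalanches of a burst gives

$$
U(s):=\sum_{1\le r\le s}\nu(r)=\sum_{j=0}^{N-1}\mathbb P\big((j,j+s]\text{ contains a start}\big).\tag{8}
$$

Finally put $q=N^{-1}\sum_{j\ge1}b_j^p$. A sequence of choices of the strengths is *regular* if $b_j\le M-3$ for $j\ge1$, $M\to\infty$, $M^2/N\to0$ and $q$ stays bounded.

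***Brownian queues.*** We need two known facts. Let $B_0,B_1,\dots$ be independent Brownian motions of variance $\sigma^2$ per unit time. For $k\ge r$ let

$$
L_x(k,r)=\max_{0=x_{k+1}\le x_k\le\dots\le x_r=x}\ \sum_{i=r}^k[B_i(x_i)-B_i(x_{i+1})].
$$

**(F1)** $\mathbb EL_x(k,0)=\sigma\sqrt x\,e_k$, where $e_k/\sqrt k\to2$. This follows from the identity in law with the top eigenvalue of a Gaussian unitary matrix [17]. Superadditivity then gives $e_k\le2\sqrt k$. Gaussian concentration gives $\mathbb Ee^{\theta(L-\mathbb EL)}\le e^{\theta^2\sigma^2x/2}$ for $L=L_x(k,r)$ and all real $\theta$.

For a nonnegative sequence $Y=(Y_0,Y_1,\dots)$ independent of the $B_i$, put

$$
H(k)=Y_0+\dots+Y_{k-1},\qquad\Gamma_r(x)=\sup_{k\ge r}\,[L_x(k,r)-H(k)].
$$

**(F2)** Suppose the $Y_r$ are independent exponentials of mean $m$. Then so are the gaps $\Gamma_r(x)-\Gamma_{r+1}(x)$, for every fixed $x$. Each $\Gamma_r(\cdot)-\Gamma_r(0)$ is a Brownian motion of variance $\sigma^2$ and drift $\sigma^2/m$. This is the Brownian Burke theorem [18], in the form given in Sec. 3.2 of [19].

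***Synchronization.*** We first bound the duration of a burst. The exact constant is essential to what follows.

**Lemma 1.** *If $b_j\le M-3$ for $j\ge1$, $M$ is large and $M^2\le N$, then $\mathbb EW\le C(1+q)N/M$. Along a regular sequence, $\limsup(M/N)\,\mathbb EW\le\sigma^2$.*

*Proof.* Let $A_n(k)$ be the largest sum of the $\xi$ along a path from a given point that visits $n$ columns and makes $k$ steps in $t$. For fixed $\theta,K>0$, large $M$ and $n\le KM^2$,

$$
\sum_{k\ge0}\mathbb E\exp\Big\{\theta\Big[\max_{l\le n}A_l(k)/M-k/2\Big]\Big\}\le C(\theta,K).\tag{9}
$$

Indeed, the path meets each of its $k+1$ rows in an interval. There it gains at most $\rho$, twice the largest modulus of a partial sum in that row. If $n\le cM^2$ with $c=c(\theta)$ small, Hoeffding's maximal inequality gives $\mathbb Ee^{\theta\rho/M}\le e^{\theta/4}$. The rows are independent, so (9) follows. For larger $n$, cut the columns into boundedly many such blocks and sum over the number of steps made in each. The blocks are independent, so the bounds multiply.

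The variable $Z=W+\sum_{j\ge1}\xi(j,0)$ has mean $\mathbb EW$ and equals $G(N-1,0)-G(0,0)-\sum_{j\ge1}b_j$. By (6),

$$
Z\le\max_\pi\Big\{\sum_\pi\xi-\sum_{j\ge1}k_j(M-\eta-b_j)\Big\},
$$

where $\pi$ goes from column $1$ to $(N-1,0)$ and makes $k_j$ steps in column $j$.

Fix $0<\delta<1/4$ and call a column strong if $b_j+\eta>\delta M$. There are at most $C_\delta\,qN/M^p$ strong columns. Cut the others into at most $N/n$ full blocks of $n=\lfloor KM^2\rfloor$ consecutive columns, and some shorter blocks. The number of shorter blocks exceeds that of strong columns by at most one.

Summing again over the number of steps in each piece, we bound $\mathbb Ee^{\theta Z/M}$ by a product of one factor per piece. A shorter block gives a bounded factor, by (9). A strong column gives at most $e^\theta\sum_ke^{-\theta k/M}=O(M)$. A full block gives

$$
z=\sum_{k\ge0}\mathbb E\exp\{\theta[A_n(k)/M-(1-\delta)k]\}.
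$$

Jensen's inequality now yields

$$
\frac\theta M\,\mathbb EW\le\frac Nn\log^+z+C+CqNM^{-p}\log M .
$$

Since $z$ is bounded and $p>2$, this proves the first claim.

By Donsker's theorem, $A_n(k)/M$ converges in law to $L_K(k,0)$. The bound (9), used with $\theta$ and $2\theta$, justifies passing to the limit in $z$. By (F1) and the inequality $2\sigma\sqrt{Kk}\le\sigma^2K/(1-2\delta)+(1-2\delta)k$,

$$
\lim z\le\frac1{1-e^{-\theta\delta}}\exp\Big\{\frac{\theta\sigma^2K}{1-2\delta}+\frac{\theta^2\sigma^2K}2\Big\}.
$$

Along a regular sequence we obtain

$$
\limsup\frac MN\,\mathbb EW\le\frac{\sigma^2}{1-2\delta}+\frac{\theta\sigma^2}2-\frac{\log(1-e^{-\theta\delta})}{\theta K}.
$$

Let $K\to\infty$, and then $\theta,\delta\to0$. ∎

***Large avalanches.*** We have no formula for the stationary state. Lemma 1 is nevertheless sharp enough to identify it at the scale of the cutoff.

**Lemma 2.** *Along a regular sequence, let $j$ be uniform in $\{0,\dots,N-1\}$ and independent of the noise. Then $S_j/M$ converges in law to an exponential of mean one, and $(M/N)\,\mathbb EW\to\sigma^2$. Moreover $U(uM^2)/N\to g(u)$ for all $u>0$, where $g(0)=0$ and*

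$$
g'(u)=\frac\sigma{2\sqrt\pi}\int_u^\infty v^{-3/2}e^{-\sigma^2v/4}\,dv.\tag{10}
$$

*Proof.* Put $Y^N_r=[G(j,-r)-G(j,-r-1)]/M$, with partial sums $H^N(k)$. This sequence is positive and stationary, with mean one. It is therefore tight, and it suffices to argue along a subsequence on which it converges in law to some $Y$. The limit is stationary, so $H(k)/k$ tends to a random variable $\bar Y$ with $\mathbb E\bar Y\le1$.

For $n=\lfloor xM^2\rfloor$ set

$$
\Gamma^N_r(x)=\frac1M\Big[G(j+n,-r)-G(j,0)-\sum_{i=j+1}^{j+n}b_i\Big].
$$

Fix $K$. With probability tending to one, the window $(j,j+KM^2]$ lies below $N$ and all its strengths are $o(M)$. Indeed, it contains a strength above $\delta M$ with probability at most $KM^2q/(\delta M)^p$. The noise in the window is independent of $Y^N$. By (6), $\Gamma_r^N(x)$ is a maximum of terms indexed by $k\ge r$. By Donsker's theorem, these terms converge jointly in law to $L_x(k,r)-H(k)$, uniformly for $x\le K$.

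*First, $\bar Y=1$.* The difference between $\Gamma^N_0(K)$ and its term $k=0$ is $M^{-1}\sum I_i$, summed over the window. Keep finitely many $k$, apply Fatou's lemma, and then let their number grow. This gives

$$
\mathbb E[\Gamma_0(K)-B_0(K)]\le K\liminf\frac MN\,\mathbb EW\le\sigma^2K.\tag{11}
$$

Taking $k=\lfloor yK\rfloor$ and using (F1), we have almost surely, as $K\to\infty$ through the integers,

$$
\liminf\frac{\Gamma_0(K)-B_0(K)}K\ge\sup_{y>0}\,(2\sigma\sqrt y-y\bar Y)=\frac{\sigma^2}{\bar Y}.
$$

Since $\Gamma_0\ge B_0$, Fatou's lemma and (11) give $\mathbb E[1/\bar Y]\le1$. Hence $\mathbb E[\bar Y+1/\bar Y]\le2$, which forces $\bar Y=1$.

*Second, the law of $Y$ is invariant.* Given $\delta>0$, choose $k_1$ with $\mathbb P(H(k_1)\le0.9k_1)<\delta$. The same bound holds for $H^N$ when $N$ is large. Cut $Y^N$ into blocks of $k_1$ terms, and call a block bad if its sum is at most $0.9k_1$. By the maximal ergodic inequality, with probability at least $1-10\delta$ no initial run of blocks has more than a tenth of its blocks bad. In that case $H^N(k)\ge0.8(k-k_1)$ for all $k$.

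On this event, (9) shows that the term $k$ of $\Gamma_r^N(x)$ is at most $-k/5$ plus a quantity bounded in probability, uniformly in $k$ and $x\le K$. Large $k$ are thus negligible, and the $\Gamma^N_r$ converge jointly to the $\Gamma_r$. As $j+n$ is asymptotically uniform too, the sequence of gaps $\Gamma_r(K)-\Gamma_{r+1}(K)$ has the law of $Y$ for every $K$.

*Third, we identify this law.* Consider any initial sequence with $H(k)/k\to m>0$, and fix $r$. By (F1) and a union bound over $k$, as $K\to\infty$,

$$
L_K(k,r)-H(k)=2\sigma\sqrt{Kk}-mk+o(K+k)
$$

in probability, uniformly in $k$. Every maximizer $k_r$ in $\Gamma_r(K)$ therefore satisfies $k_r/K\to\sigma^2/m^2$ in probability.

The function $\Delta(k)=L_K(k,r)-L_K(k,r+1)$ is nonincreasing. Indeed, for $k'>k$, a path from $k'$ to $r$ meets any path from $k$ to $r+1$, and their final parts can be exchanged. The definition of a maximizer also gives

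$$
\Delta(k_{r+1})\le\Gamma_r(K)-\Gamma_{r+1}(K)\le\Delta(k_r).
$$

Now drive three systems with the same $B_i$: one started from $Y$, and two from independent exponentials of means $1\pm\delta$. With probability tending to one, a larger mean gives smaller maximizers, and hence gaps at least as large. All three laws are invariant, by the previous step and (F2). The finite-dimensional laws of $Y$ thus lie stochastically between those of the two exponential sequences. Letting $\delta\to0$ shows that the $Y_r$ are independent exponentials of mean one.

By (F2), the left side of (11) then equals $\sigma^2K$. This proves the claim on $\mathbb EW$.

*Last, we compute $g$.* The window $(j,j+n]$ has no start exactly when

$$
G(j,0)+\sum_{l=j+1}^{i-1}w(l,0)\ge G(i,-1)\qquad\text{for all }i\in(j,j+n].
$$

For $n=\lfloor uM^2\rfloor$ this becomes, in the limit, $\min_{x\le u}[B_0(x)-\Gamma_1(x)]\ge0$. The process $\Gamma_1+Y_0$ involves neither $Y_0$ nor $B_0$. By (F2), $B_0-\Gamma_1$ is therefore a Brownian motion of variance $2\sigma^2$ and drift $-\sigma^2$, started from the independent exponential $Y_0$. Its minimum on $[0,u]$ has no atom. By (8), $U(uM^2)/N$ tends to the distribution function $g(u)$ of its hitting time of zero.

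From a starting point $y$, this time has Laplace transform $e^{-\beta y}$, where $\beta>0$ solves $\sigma^2\beta(1+\beta)=\lambda$. Averaging over $y$ gives

$$
\frac1{1+\beta}=\frac\sigma\lambda\Big(\sqrt{\lambda+\sigma^2/4}-\frac\sigma2\Big)=\frac\sigma{2\sqrt\pi}\int_0^\infty\frac{1-e^{-\lambda v}}\lambda\,v^{-3/2}e^{-\sigma^2v/4}\,dv .
$$

This is the Laplace transform of (10). ∎

***The power law.*** Lemma 2 concerns avalanches of size of order $M^2$, which are a vanishing proportion of all avalanches. To reach smaller sizes we must control the starts at oscillators of large strength. Define

$$
Q(x)=\sum_{j=0}^{N-2}\mathbb P(S_j\le x),\qquad\Theta(x)=\frac MN\sum_{j\ge1}\mathbb P(I_j>0)\min\Big\{\frac{(1+b_j)^2}x,\ 1+b_j\Big\}.
$$

**Lemma 3.** *In case (B), $\Theta(1)$ is bounded in probability, and $\Theta(x_N)\to0$ in probability whenever $x_N\to\infty$.*

*Proof.* Take $f(y)=\frac12[(x+2-y)^+]^2$. It is convex and nonincreasing, with slope at least $-(x+4)$ on $[-2,\infty)$. By (7),

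$$
\mathbb Ef(S_j)\ge\mathbb Ef(S_{j-1})+\sigma^2\,\mathbb P(S_{j-1}\le x)-(x+4)\,\mathbb EI_j .
$$

Summing over $j$ gives $\sigma^2Q(x)\le(x+4)\mathbb EW+(x+2)^2$. Use this and Lemma 1 for $x\le M$, and $Q\le N$ for $x>M$. For all $x\ge0$ we get

$$
Q(x)\le C(1+q)(1+x)N/M.\tag{12}
$$

If $I_j>0$, then (6) with $i=j-1$ gives some $k\ge1$ with

$$
G(j-1,0)-G(j-1,-k)<k(b_j+1).
$$

The left side is the sum of the first $k$ terms of a positive stationary sequence, each distributed as $S_{j-1}$. More than half of these terms must be at most $2(b_j+1)$. The maximal ergodic inequality gives

$$
\mathbb P(I_j>0)\le2\,\mathbb P\big(S_{j-1}\le2(b_j+1)\big).
$$

Now average over the strengths. Since $S_{j-1}$ does not involve $b_j$, we may integrate over $b_j$ separately, and its law is at most $2\mu$ for large $M$. The average of $q$ is bounded. By (12), the average of $\Theta(x)$ is at most

$$
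C\int(1+b)\min\{(1+b)^2/x,\ 1+b\}\,\mu(db).
$$

This is finite, and tends to zero as $x\to\infty$. ∎

**Lemma 4.** *Consider a regular sequence for which $\Theta(x_N)\to0$, where $x_N\to\infty$. Then $\nu(s)\sim\sigma N/(M\sqrt{\pi s})$ whenever $x_N^2\ll s\ll M^2$.*

*Proof.* We first show that

$$
Q(x)\ge(1-o(1))\,xN/M\qquad(x_N\ll x\ll M).\tag{13}
$$

Let $f$ vanish on $(-\infty,0]$. Let $f'$ rise linearly from $0$ to $1$ on $[0,x]$, fall linearly to $0$ on $[x,x+\delta M]$, and vanish afterwards. Then $f(y)\le\min(y^2/x,y)$ for $y\ge0$, and (7) gives

$$
f(S_j)\le f(S_{j-1}+\zeta_j)+f(w(j,0))\,\mathbf 1_{I_j>0}.
$$

Take expectations, apply Taylor's formula, and sum over $j$:

$$
-(x+\delta M)\le\sigma^2\,\frac{Q(x+2)}x-\sigma^2\,\frac{Q(\delta M)-Q(x+2)}{\delta M}+\Theta(x)\frac NM .
$$

By Lemma 2, $Q(\delta M)/N\to1-e^{-\delta}$ and $Q(x+2)=o(N)$. Also $M=o(N/M)$ and $\Theta(x)\le\Theta(x_N)\to0$. Hence

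$$
\liminf\frac{M\,Q(x+2)}{xN}\ge\frac{1-e^{-\delta}}\delta .
$$

Letting $\delta\to0$ and replacing $x$ by $x-2$ proves (13).

Next put $U_*(s)=2\sigma\sqrt{s/\pi}\,N/M$. For a given $j$, let

$$
m_n=\max_{0\le l\le n}(-\zeta_{j+1}-\dots-\zeta_{j+l}).
$$

This variable is independent of columns $0,\dots,j$. The ratio $m_n/\sqrt n$ converges in law, together with its mean, to a half-normal variable of mean $2\sigma/\sqrt\pi$. Since $S$ stays positive, (7) implies

$$
I_{j+1}+\dots+I_{j+n}>m_n-S_j\qquad(j+n<N).\tag{14}
$$

So $(j,j+s]$ contains a start whenever $S_j\le m_s$. By (8) and (13),

$$
U(s)\ge\mathbb E\,Q(m_s)\ge(1-o(1))\,U_*(s).\tag{15}
$$

For the upper bound, we show that these starts already account for all the pauses allowed by Lemma 1. Call a start $i<N$ *weak* if $1+b_i\le x_N$. For $r\le s$, let $V(r)$ be the mean number of $j<N-s$ such that $(j,j+r]$ contains a weak start.

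Given a start at $i$, (14) and the gambler's ruin estimate show that its avalanche has size above $n$ with probability at most

$$
\mathbb P(m_n<1+b_i)\le C(1+b_i)/\sqrt{1+n}.
$$

The number of windows of length $r$ whose last start is $i$ is at most $\min(\text{size},s)$. Its conditional mean is thus at most $C(1+b_i)\sqrt s$. Summing over the starts that are not weak, we obtain, uniformly in $r\le s$,

$$
U(r)-V(r)\le s+C\sqrt s\,\Theta(x_N)N/M=o(U_*(s)).\tag{16}
$$

Suppose that the first weak start in $(j,j+s]$ is at $j+r$. This event depends only on columns $0,\dots,j+r$, and it implies $S_{j+r}\le x_N$. By (14), the sum of the $I_i$ over the window then has conditional mean at least $\phi(s-r)$, where $\phi(n)=(\mathbb Em_n-x_N)^+$. Each $I_i$ belongs to at most $s$ windows. Summing over $j$, and then by parts, gives

$$
s\,\mathbb EW\ge\sum_{r=1}^{s-1}V(r)\,[\phi(s-r)-\phi(s-r-1)].
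$$

The brackets are nonnegative. Divided by $2\sigma\sqrt{s/\pi}$ and placed at the points $y=r/s$, they define measures $\omega_N$ on $[0,1]$. These converge weakly to $\omega(dy)=dy/(2\sqrt{1-y})$. Lemma 1 and (16) give

$$
\limsup\int\frac{U(ys)}{U_*(s)}\,\omega_N(dy)\le\frac\pi4=\int\sqrt y\ \omega(dy).
$$

The integrand on the left is nondecreasing in $y$, and by (15) its lower limit is at least $\sqrt y$ for each $y$. An excess over $\sqrt y$ at one point of $(0,1)$ would persist on an interval and violate this inequality. Hence $U(ys)\sim U_*(ys)$ for $0<y<1$.

As the sequence $s$ was arbitrary, $U\sim U_*$ throughout the stated range. Since $\nu$ is nonincreasing, $\nu(s)$ lies between the slopes of $U$ over $[s,(1+\delta)s]$ and $[(1-\delta)s,s]$, the endpoints being rounded to integers. Letting $\delta\to0$ gives $\nu(s)\sim U_*'(s)$, as claimed. ∎

***Proof of the theorem.*** Consider case (B). By the law of large numbers, with probability tending to one (4) holds and $q$ stays below a constant. For the same reason $T\to1-\alpha$. Put $x_N=s_N^{1/4}$. By Lemma 3, every subsequence has a further subsequence along which, almost surely, the strengths are regular and $\Theta(x_N)\to0$. It suffices to argue along such a sequence.

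Lemma 2 and $D=\varepsilon\,\mathbb EW$ give (i). To prove the uniformity in (ii), it is enough to treat sequences $s\ge s_N$ with $s/M^2\to u\in[0,R]$. If $u=0$, then (3) is Lemma 4. If $u>0$, Lemma 2 and the same comparison of slopes give $\nu(s)\sim(N/M^2)\,g'(u)$, which is again (3).

For (iii), the upper bound follows from $\nu(1)\le1+\Theta(1)N/M$. Suppose the lower bound failed. Then along a subsequence $\nu(1)M/N\le c_N$ with probability bounded below, for some $c_N\to0$. This contradicts $\nu(1)\ge\nu(s)$ and (ii) when $1\ll s\ll\min(M^2,c_N^{-2})$.

In case (A), $M\to\infty$ and $M^2/N\to0$ in probability, because $\mu$ is unbounded and has finite variance. The second largest strength $y$ also diverges. Given $y$, the probability that $M\ge y+3$ is at least $\mu(y+3,\infty)/\mu[y,\infty)$, which tends to one. Condition on the event $M\ge y+3$, on $M$, and on the label of the strongest oscillator. The other strengths are then distributed exactly as in (B). Case (B) holds for every admissible sequence of values of $M$, so case (A) follows. ∎

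***Noise or disorder alone.*** Neither perturbation can be omitted.

**Proposition.** *Assume $b_j>\eta$ for all $j$, and $\varepsilon\sum_j(b_j+\eta)<1$. If $\eta=0$ and the strongest oscillator is unique, then eventually every avalanche has size $N$. If $\sigma>0$, the long-time mean avalanche size is almost surely bounded by a constant that depends only on $M$ and on the law of the noise.*

*Proof.* For $\eta=0$, repeat the path estimate below (5) with $M-\max_{j\ge1}b_j>0$ in place of $3$. Eventually only $k=0$ matters. Then $I_j=(b_j-M)^+=0$ for all $j\ge1$.

For $\sigma>0$, induction in (5) gives

$$
G(j,t)\le C+t(M+\eta)+\sum_{i=1}^j(b_i+\eta).
$$

The positive variable $S(j,t)=G(j,t)-G(j,t-1)$ therefore has time average at most $M+\eta$. So $S\le4(M+\eta)$ for at least three quarters of the relaxations. By (5), each step within an avalanche increases $S$ by at most $\xi(j,t)-\xi(j,t-1)$. This includes the step from one burst to the next.

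Choose $n$ with $\mathbb P(m_n\ge4(M+\eta))\ge3/4$. If $N\ge n$, any $n$ consecutive noise differences are independent. By the ergodic theorem, at least three quarters of the relaxations are followed by such a fall of their partial sums. Since $S$ stays positive, at least half of all relaxations are followed by a new avalanche within $n$ steps. The mean size is then at most $2n$. If $N<n$, all sizes are below $n$. ∎

The mean field model thus shows the behaviors that [2] set out to connect. Disorder without noise synchronizes it completely. Noise with bounded strengths leaves avalanches of bounded mean size. Noise with long-tailed disorder, or with one strong defect, gives a state that is both synchronized and critical. The proof relies on global coupling, identical linear oscillators, sequential relaxation without absorption, and a noise shared by all receivers. It does not decide whether the FF or OFC lattices are critical. It does show that synchronization can take over the role of a conservation law in producing SOC.

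---

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] S. Bottani, Phys. Rev. Lett. **74**, 4189 (1995), arXiv:cond-mat/9503079.

[3] P. Bak, C. Tang and K. Wiesenfeld, Phys. Rev. Lett. **59**, 381 (1987).

[4] H. J. S. Feder and J. Feder, Phys. Rev. Lett. **66**, 2669 (1991).

[5] Z. Olami, H. J. S. Feder and K. Christensen, Phys. Rev. Lett. **68**, 1244 (1992).

[6] A. A. Middleton and C. Tang, Phys. Rev. Lett. **74**, 742 (1995); P. Grassberger, Phys. Rev. E **49**, 2436 (1994).

[7] A. Corral, C. J. Pérez, A. Díaz-Guilera and A. Arenas, Phys. Rev. Lett. **74**, 118 (1995); S. Bottani and B. Delamotte, arXiv:cond-mat/9607069. The effect of noise on the FF model is credited in [2] to K. Christensen.

[8] H.-M. Bröker and P. Grassberger, Phys. Rev. E **56**, 3944 (1997); M.-L. Chabanol and V. Hakim, Phys. Rev. E **56**, R2343 (1997).

[9] G. Pruessner and H. J. Jensen, Europhys. Lett. **58**, 250 (2002).

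[10] J. A. Bonachela and M. A. Muñoz, J. Stat. Mech. P09009 (2009), arXiv:0905.1799.

[11] C. Hoffman, T. Johnson, M. Junge and J. Meisel, arXiv:2605.00207.

[12] B. Ráth and B. Tóth, Electron. J. Probab. **14**, 1290 (2009).

[13] J. Krug and P. A. Ferrari, J. Phys. A **29**, L465 (1996); M. R. Evans, Europhys. Lett. **36**, 13 (1996).

[14] P. W. Glynn and W. Whitt, Ann. Appl. Probab. **1**, 546 (1991).

[15] J. B. Martin, Ann. Probab. **32**, 2908 (2004).

[16] E. Cator and L. P. R. Pimentel, arXiv:0901.2450; N. Georgiou, F. Rassoul-Agha and T. Seppäläinen, arXiv:1510.00859.

[17] Yu. Baryshnikov, Probab. Theory Relat. Fields **119**, 256 (2001); J. Gravner, C. A. Tracy and H. Widom, J. Stat. Phys. **102**, 1085 (2001).

[18] N. O'Connell and M. Yor, Stoch. Proc. Appl. **96**, 285 (2001).

[19] P. L. Ferrari, H. Spohn and T. Weiss, Electron. J. Probab. **20** (2015), arXiv:1502.01468.
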